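# Proper delay times in diffusive scattering: From random band matrices to the Gelfand equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the proper delay times on the scale of the Thouless time is found for an open diffusive sample of any dimension $d$ and any smooth shape. The sample is a random band matrix with a matched open surface and, optionally, interior contacts of arbitrary transparency. The results are proved for band width $W\to\infty$ and size $W\ll L\le W^{1+a}$, with $a<d/8$ for Gaussian and $a<d/12$ for bounded entries. Without interior contacts, the distribution and the mean intensities of the eigenstates are given by the minimal solution of the Dirichlet problem $-\Delta u=\lambda e^u$. The longest delay time is then fixed by the solvability threshold of this problem. The disc is solved in closed form. Uniform contacts on a torus give back the cubic equation of Sommers, Savin and Sokolov for a chaotic cavity.

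PACS numbers: 05.45.Mt, 03.65.Nk, 42.25.Dd, 73.23.-b

---

How long a wave can be kept inside a scatterer is a question that goes back to Wigner and Smith [1]; see [2] for a review. It has become a practical one, because the wavefront incident on a disordered sample can now be shaped to maximize the energy stored in the sample or in a part of it [3,4].

The answer is contained in the Wigner-Smith matrix $Q=-iS^\dagger\partial S/\partial E$, whose eigenvalues $q_c$ are the proper delay times. Let $\mathcal H$ be the effective Hamiltonian of the open system, with anti-Hermitian part $-\frac i2VV^\dagger$. In the resonance approximation $Q=b^\dagger b$, where the columns of $b$ are the interior parts of the scattering states [5]. We allow a real weight $w$ that depends on position:

$$Q_w=b^\dagger w\,b,\qquad b=(E-\mathcal H)^{-1}V. \tag{1}$$

The choice $w=1$ gives $Q$. A localized weight $w\ge0$ measures the energy delivered to a target when all channels are controlled.

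For a chaotic cavity, Brouwer, Frahm and Beenakker [6] found the joint law of the $q_c$ at ideal coupling. Sommers, Savin and Sokolov [7] obtained their density at arbitrary coupling, and reduced it to a cubic equation in the limit of many equivalent channels. The law of the whole matrix at nonideal coupling was given in [8]. All of these results are zero-dimensional.

Less is known for extended samples. The joint law was found for a semi-infinite wire [9]. Ossipov [10] derived and solved an equation of Burgers type for the density at finite length. Grabsch and Texier [11] recovered that equation for a transversally ergodic wire and questioned its use in higher dimensions. For diffusive slabs, simulations and an analytical model show that the spectrum ends at a time of the order of the Thouless time [3]. We know of no exact result for a sample of general shape.

In this Letter we prove that, for a band-matrix model of a diffusive sample, the problem reduces to one nonlinear elliptic equation. In the basic case it is the Gelfand equation of combustion theory [12], and the longest delay time is the reciprocal of its explosion threshold. The starting point is the doubling of the dimension used in [7]. A slowly varying matrix field then appears, much as in the theory of transmission eigenvalues [13]. One-dimensional solutions of the Gelfand equation have also occurred in a different problem, the extremization of delays over the design of a device [14].

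We first specify the model. Fix $d\ge1$ and $E\in(-2,2)$, and put $\rho=\sqrt{1-E^2/4}$. Let $\mathbb T$ be a flat cubic $d$-dimensional torus with a fixed integer side. The sample $\Omega$ is a connected open subset of $\mathbb T$ with smooth boundary, or $\mathbb T$ itself. This covers slabs and all smooth bounded domains of $\mathbb R^d$. Let $\mathbb T_L$ be the lattice of spacing $1/L$, and put $\Lambda=\Omega\cap\mathbb T_L$ and $\epsilon=W/L$. Define

$$J_{xy}=\frac{f((x-y)/\epsilon)}{\sum_{z\in\mathbb T_L}f(z/\epsilon)},\qquad x,y\in\mathbb T_L .$$

Here $f\ge0$ is continuous, radial and compactly supported, with $\int r_1^2f=2\int f>0$. For $W\to\infty$, $\epsilon\to0$ and smooth $\varphi$, Taylor's formula gives, uniformly in the sites,

$$J_{xy}=O(W^{-d}),\qquad \sum_{y\in\mathbb T_L}J_{xy}\varphi(y)=\varphi(x)+\epsilon^2\Delta\varphi(x)+o(\epsilon^2). \tag{2}$$

The Hermitian matrix $H=(H_{xy})_{x,y\in\Lambda}$ has centred entries with $\langle|H_{xy}|^2\rangle=J_{xy}$, independent up to symmetry. They may be real or complex. We take the diffusive limit

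$$W\to\infty,\qquad L/W\to\infty,\qquad L\le W^{1+a}. \tag{3}$$

We assume either that the entries are Gaussian and $a<d/8$, or that $|H_{xy}|\le C\sqrt{J_{xy}}$ and $a<d/12$.

There are two kinds of channels. At the surface, the bonds of a site $x$ that leave the sample have total weight $s_x=\sum_{y\notin\Lambda}J_{xy}$. They are replaced by a clean one-dimensional lead with self-energy $s_x(E/2-i\rho)$, frozen at the energy $E$. This is what we call a *matched* surface.

In the interior there may be finitely many disjoint, deterministic sets $C_j\subset\Lambda$ of point contacts with strengths $\gamma_j>0$. Put $\gamma_x=\gamma_j$ on $C_j$ and $\gamma_x=0$ elsewhere. With $s$ and $\gamma$ read as diagonal matrices,

$$\mathcal H=H+\tfrac12Es-i\Gamma,\qquad \Gamma=\rho s+\gamma=\tfrac12VV^\dagger . \tag{4}$$

The contacts have smooth densities $\kappa_j\ge0$, compactly supported in $\Omega$, in the sense that

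$$\sum_{y\in C_j}J_{xy}=2\rho^2\epsilon^2\,[\kappa_j(x)+o(1)]\quad\text{uniformly in }x\in\mathbb T_L. \tag{5}$$

If $\Omega=\mathbb T$, some $\kappa_j$ must be nonzero. As in [7], a contact is described by $g_j=(\gamma_j+\gamma_j^{-1})/2\rho\ge1$, or by its transmission coefficient $T_j=2/(1+g_j)$.

The natural scales are the diffusion constant and the dimensionless conductance,

$$D=2\rho\epsilon^2,\qquad \mathcal N=2\rho^2\epsilon^2L^d .$$

By (5), $|C_j|/\mathcal N\to\int\kappa_j$. Fix a smooth real function $w$ on $\mathbb T$. Let $q_c$ and $v_c$ be the eigenvalues and orthonormal eigenvectors of $Q_w$, and let $\psi_c=bv_c$ be the corresponding interior waves. We introduce the scaled times and their local distribution,

$$t_c=\tfrac12Dq_c,\qquad \nu^L_x=\frac1{2\rho}\sum_c|\psi_c(x)|^2\,\delta_{t_c}.$$

The limit is governed by the problem

$$F_\lambda[u]\equiv-\Delta u+\sum_j\frac{\kappa_j\sinh u}{g_j+\cosh u}-\lambda we^u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{6}$$

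Let $\lambda_*$ be the supremum of the $\lambda\ge0$ for which (6) has a real solution that is smooth on $\bar\Omega$.

**Theorem.** *Consider the above model in the limit (3). With probability tending to one, $E-\mathcal H$ is invertible. The following limits hold in probability.*

*(i) One has $0<\lambda_*\le\infty$, and $\max(0,\max_ct_c)\to1/\lambda_*$. If $w\ge0$ and $w\not\equiv0$ in $\Omega$, then $\lambda_*$ is finite and*

$$q_{\max}=\frac{2+o(1)}{D\lambda_*}. \tag{7}$$

*(ii) For $0\le\lambda<\lambda_*$, problem (6) has a pointwise smallest solution $u_\lambda$. There are unique probability measures $\nu_r$, $r\in\bar\Omega$, supported in a common compact subset of $(-\infty,1/\lambda_*]$, such that*

$$\int\frac{\nu_r(dt)}{1-\lambda t}=e^{u_\lambda(r)}. \tag{8}$$

*For every continuous $\varphi$, the maximum of $|\nu^L_x(\varphi)-\nu_x(\varphi)|$ over the sites $x\in\Lambda$ without a point contact tends to zero.*

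*(iii) For every continuous $\varphi$,*

$$\frac1{\mathcal N}\sum_ct_c\,\varphi(t_c)\to\int_\Omega w(r)\,\nu_r(\varphi)\,dr. \tag{9}$$

Thus, away from $t=0$, the counting measure of the $t_c$ divided by $\mathcal N$ tends to the measure $\mu$ defined by $t\,\mu(dt)=\int_\Omega w(r)\,\nu_r(dt)\,dr$.

We begin the proof by doubling the dimension. Let $\sigma_i$ be the Pauli matrices, $\Pi=\mathrm{diag}(0,1)$ and $A=H+\frac12Es-E$. Define the Hermitian matrix

$$Y(\lambda)=\begin{pmatrix}\Gamma&A\\A&-\Gamma+D\lambda w\end{pmatrix}. \tag{10}$$

The equation $Y(0)(\varphi_1,\varphi_2)=(0,\xi)$ is equivalent to the pair $(A\mp i\Gamma)(\varphi_1\mp i\varphi_2)=\xi$. Hence $Y(0)$ is invertible exactly when $A-i\Gamma=\mathcal H-E$ is. In that case the lower right block of $Y(0)^{-1}$ equals $-\mathrm{Im}(A-i\Gamma)^{-1}=-\frac12bb^\dagger$. It follows that

$$\frac{\det Y(\lambda)}{\det Y(0)}=\prod_c(1-\lambda t_c). \tag{11}$$

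By the resolvent identity, the same block of $Y(\lambda)^{-1}$ is $-\frac12b(1-\frac12D\lambda Q_w)^{-1}b^\dagger$. If $e_x$ is the lower basis vector at the site $x$, this gives

$$\beta_x(\lambda)\equiv-e_x^\dagger Y(\lambda)^{-1}e_x=\rho\int\frac{\nu_x^L(dt)}{1-\lambda t}. \tag{12}$$

We shall deduce everything from spectral gaps of $Y(\lambda)$ and of its rank-one perturbations.

The only probabilistic input is the following. Let $Y$ be an $n\times n$ Hermitian matrix, equal to a deterministic matrix plus a sum of independent centred Hermitian matrices of norm at most $R$. Put $\sigma^2=\|\langle(Y-\langle Y\rangle)^2\rangle\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Let $Y_{\rm free}$ be the matrix whose entries form a semicircular family with the same mean and covariance. Then, for any $\ell\ge0$ and with probability at least $1-2ne^{-\ell}$, the spectrum of $Y$ lies within distance

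$$C\left[(v\sigma)^{1/2}(\log n)^{3/4}+v\ell^{1/2}+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell\right] \tag{13}$$

of the spectrum of $Y_{\rm free}$, where $C$ is universal [15, Sec. 2.3.2]. For Gaussian $Y$ the same holds without the terms containing $R$ [16, Theorem 2.10].

We apply this to matrices

$$Y=\bigoplus_{x\in\Lambda}B_x+\sigma_1\otimes H, \tag{14}$$

where the $B_x$ are deterministic real symmetric $2\times2$ blocks. Here $\sigma\le1$ and $v=O(W^{-d/2})$, and for bounded entries $R=O(W^{-d/2})$. Take $\ell=\log^2W$. Up to logarithms, (13) is then $O(W^{-d/4})$ for Gaussian entries and $O(W^{-d/6})$ for bounded ones. By (3) it is $o(\epsilon^2)$, uniformly in the $B_x$. The exceptional probability is smaller than any power of $W$, and we call events with this property *overwhelming*.

Gaps of $Y_{\rm free}$ will be found by a comparison principle. It is a two-sided analogue, for interior gaps, of Lehner's bound on the outer edges [17], and it uses a fixed-point iteration of the kind studied in [18]. For an invertible symmetric $2\times2$ matrix $X$ put

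$$\Phi(X)=-\sigma_1X^{-1}\sigma_1=-\frac{\sigma_3X\sigma_3}{\det X}. \tag{15}$$

**Lemma 1.** *Let $X_x^-\le X_x^+$ be real symmetric matrices such that every real symmetric matrix between them is invertible. Suppose that, for some $\eta>0$ and all $x\in\Lambda$,*

$$\pm\Big[X_x^\pm-B_x-\sum_{y\in\Lambda}J_{xy}\Phi(X_y^\pm)\Big]\ge\eta . \tag{16}$$

*Then the free model of (14) has no spectrum in $(-\eta,\eta)$.*

*Proof.* Let $G(z)$ be the entrywise expectation of $(Y_{\rm free}-z)^{-1}$. It is the Stieltjes transform of a positive matrix measure of total mass one. Since the underlying trace is faithful, the support of this measure is the spectrum. Moreover [17–19],

$$G=(B-z-\mathcal S[G])^{-1},\qquad \mathcal S[G]=\langle(\sigma_1\otimes H)\,G\,(\sigma_1\otimes H)\rangle,$$

with $B=\bigoplus B_x$ and $\|\mathcal S\|\le1$. On block-diagonal matrices, $\mathcal S$ gives the blocks $\sum_yJ_{xy}\sigma_1G_y\sigma_1$.

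Start from $X^{(0)}=X^+$ and iterate

$$X_x^{(n+1)}(z)=B_x-z+\sum_{y\in\Lambda}J_{xy}\Phi(X_y^{(n)}(z)).$$

The map $\Phi$ is increasing between $X_y^-$ and $X_y^+$, because its derivative along a segment is $\sigma_1X^{-1}\dot XX^{-1}\sigma_1$. So for real $|z|\le\eta$, condition (16) keeps all the iterates between $X^-$ and $X^+$. For $\mathrm{Im}\,z>0$, induction gives $\mathrm{Im}\,X^{(n)}_x\le-\mathrm{Im}\,z$ for $n\ge1$.

The rational function $G_n=\bigoplus(X_x^{(n)})^{-1}$ therefore has positive imaginary part in the upper half plane, behaves as $-1/z$ at infinity, and has no pole in $[-\eta,\eta]$. It is thus the Stieltjes transform of a positive matrix measure of mass one that vanishes on this interval.

Finally, $G_{n+1}=(B-z-\mathcal S[G_n])^{-1}$ gives $\|G_{n+1}-G\|\le(\mathrm{Im}\,z)^{-2}\|G_n-G\|$. Hence $G_n\to G$ for $\mathrm{Im}\,z>1$. The measures then converge weakly, and the limit vanishes on $(-\eta,\eta)$. ∎

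We now construct such matrices from scalar functions. Call a smooth $u$ an *upper barrier* at $\lambda$ if $F_\lambda[u]>0$ on $\bar\Omega$ and $u>0$ on $\partial\Omega$. Call it a *lower barrier* if both inequalities are reversed. Put

$$P(u)=\begin{pmatrix}\rho e^u&-E/2\\-E/2&-\rho e^{-u}\end{pmatrix}.$$

This matrix is strictly increasing in $u$, has determinant $-1$, and satisfies $\Phi(P)=P+E\sigma_1$. The blocks of $Y(\lambda)$ are

$$B_x=-E\sigma_1+s_x\Phi(P(0))+\gamma_x\sigma_3+2\rho\epsilon^2\lambda w(x)\Pi .$$

**Lemma 2.** *Let $u^-<u^+$ on $\bar\Omega$ be a lower and an upper barrier at a fixed real $\lambda$. Then, far enough along the limit (3), Lemma 1 applies to $Y(\lambda)$ with $\eta=c\epsilon^2$, $c>0$, and*

$$X_x^\pm=P(u^\pm(x))+\gamma_x\sigma_3+O(\epsilon^2).$$

*Consequently $\|Y(\lambda)^{-1}\|\le C\epsilon^{-2}$ with overwhelming probability.*

*Proof.* Let $u$ be either barrier, extended smoothly to $\mathbb T$, and put $U=e^{u\sigma_3/2}$. For a complex number $\xi$ write $\hat\xi=\sigma_3\,\mathrm{Re}\,\xi+\sigma_1\,\mathrm{Im}\,\xi$. These are all the traceless real symmetric matrices. One has

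$$\Phi(\hat\xi)=\widehat{\xi^{-1}},\qquad\Phi(UXU)=U\Phi(X)U,\qquad P(u)=U\hat\zeta U,$$

where $\zeta=\rho-iE/2$ has modulus one. We take

$$Z=U(\hat\zeta+\epsilon^2\hat\chi)U,\qquad X_x=Z_x+\gamma_x\sigma_3,$$

with a smooth complex function $\chi$ still to be chosen. The bracket in (16) is the sum of five terms:

$$\begin{aligned}
I_1&=Z_x+E\sigma_1-\Phi(Z_x),\\
I_2&=-\sum_{y\in\mathbb T_L}J_{xy}\,[\Phi(Z_y)-\Phi(Z_x)],\\
I_3&=-2\rho\epsilon^2\lambda w(x)\Pi,\\
I_4&=-\sum_j\sum_{y\in C_j}J_{xy}\,[\Phi(Z_y+\gamma_j\sigma_3)-\Phi(Z_y)],\\
I_5&=\sum_{y\notin\Lambda}J_{xy}\,[\Phi(Z_y)-\Phi(P(0))].
\end{aligned}$$

By (2) and (5), the first four have the form $I_i=\epsilon^2U\tilde I_iU+o(\epsilon^2)$, uniformly in $x$, where

$$\begin{aligned}
\tilde I_1&=\widehat{(1+\zeta^{-2})\chi},\qquad
\tilde I_2=-\rho\,(\Delta u+|\nabla u|^2\sigma_3),\qquad
\tilde I_3=-2\rho\lambda we^u\,\Pi,\\
\tilde I_4&=-2\rho^2\sum_j\kappa_j\left[\Phi\big(\hat\zeta+\gamma_j\,\mathrm{diag}(e^{-u},-e^u)\big)-\Phi(\hat\zeta)\right].
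\end{aligned}$$

The first argument of $\Phi$ in $\tilde I_4$ has trace $-2\gamma_j\sinh u$ and determinant $-2\rho\gamma_j(g_j+\cosh u)$. Using (15), we find

$$\tfrac12\mathrm{tr}\,(\tilde I_2+\tilde I_3+\tilde I_4)=\rho F_\lambda[u].$$

Since $1+\zeta^{-2}=2\rho/\zeta\ne0$, we can choose $\chi$ so that $\tilde I_1$ cancels the traceless part of this sum. Then

$$I_1+I_2+I_3+I_4=\rho\epsilon^2F_\lambda[u]\,U^2+o(\epsilon^2).$$

The sites $y$ that contribute to $I_5$ lie within $O(\epsilon)$ of $\partial\Omega$. There $u$ has the sign of the barrier and is bounded away from zero. The summand contains the factor $P(u(y))-P(0)+O(\epsilon^2)$, so $I_5$ is semidefinite with that same sign. This proves (16).

Because $u^-<u^+$, we have $X^-\le X^+$ for small $\epsilon$. Every matrix between them has a positive upper and a negative lower diagonal entry, so its determinant is negative. The last assertion follows from (13). ∎

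Next we find the barriers. Put $k=\sum_j\kappa_j/(1+g_j)$. The operator $-\Delta+k$ with Dirichlet conditions is invertible, since either $\partial\Omega\neq\emptyset$ or $k\not\equiv0$. It is the linearization of $F_0$ at $u=0$. The implicit function theorem therefore gives smooth solutions $u_\lambda=O(\lambda)$ of (6) for $|\lambda|\le\lambda_0$. In particular $\lambda_*>0$.

Let $\phi$ solve $(-\Delta+k)\phi=1$ with $\phi=1$ on $\partial\Omega$. It is positive on $\bar\Omega$ by the maximum principle, and

$$F_\lambda[u_\lambda\pm\delta\phi]=\pm\delta\,[1+O(\lambda_0+\delta)].$$

We fix $\lambda_0$ and $\delta_0$ so small that $u_\lambda\pm\delta\phi$ are barriers for all $|\lambda|\le\lambda_0$ and $0<\delta\le\delta_0$.

To reach larger $\lambda$ we use concavity in the variable $p=e^{-u}$, a device related to the truncation of [20]. Writing $2g_j=\alpha_j+\alpha_j^{-1}$ with $\alpha_j>0$, we have

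$$p\,F_\lambda[-\log p]=\Delta p-\frac{|\nabla p|^2}{p}+\sum_j\kappa_j\left(\frac{\alpha_jp}{p+\alpha_j}+\frac{p}{\alpha_jp+1}-p\right)-\lambda w .$$

The right side is jointly concave in the function $p>0$ and in $\lambda$. So if $u'$ solves (6) at $\lambda'\ge0$ and $0\le\theta<1$, then

$$u^+_\theta=-\log\left[\theta e^{-u'}+(1-\theta)e^{-\delta_0\phi}\right] \tag{17}$$

is an upper barrier at $\theta\lambda'$. The contact term in (6) increases with $u$. Hence, for a large constant $m$, the function $-\delta_0\phi-m$ is a lower barrier at $\theta\lambda'$ and lies below (17). Lemma 2 thus applies at every $\lambda\in[-\lambda_0,\lambda_*)$, and also at $\lambda_0$.

We have $\|Y(\lambda)-Y(\lambda')\|\le C\epsilon^2|\lambda-\lambda'|$. So the bound of Lemma 2 makes $Y$ invertible on a neighbourhood of $\lambda$ that does not depend on $\epsilon$. For $0<\lambda_1<\lambda_*$, finitely many such neighbourhoods cover $[-\lambda_0,\lambda_0]\cup[0,\lambda_1]$. By (11), with overwhelming probability, $E-\mathcal H$ is invertible and

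$$|t_c|<1/\lambda_0,\qquad t_c<1/\lambda_1\qquad\text{for all }c. \tag{18}$$

The same comparison principle also gives the diagonal of the resolvent.

**Lemma 3.** *Fix $|\lambda|\le\lambda_0$ and $\vartheta>0$. With overwhelming probability, $|\beta_x(\lambda)-\rho e^{u_\lambda(x)}|\le2\vartheta$ at all sites without a point contact.*

*Proof.* Let $x$ be such a site, and let $\omega\ne0$ be real with

$$|\omega-\rho e^{u_\lambda(x)}|\ge\vartheta. \tag{19}$$

Write $Y=Y(\lambda)$ and $Y_\omega=Y+\omega^{-1}e_xe_x^\dagger$. This adds $\Pi/\omega$ to the single block $B_x$. Take the matrices $X^\pm$ of Lemma 2 for the barriers $u_\lambda\pm\delta\phi$, and add $\Pi/\omega$ to $X_x^\pm$ as well.

Any $X$ between the original $X_x^\pm$ equals $P(u_\lambda(x))+O(\delta+\epsilon^2)$, and

$$\Phi(X+\Pi/\omega)=-\frac{\sigma_3(\omega X+\Pi)\sigma_3}{\omega\det X+X_{11}}.$$

The denominator is $\rho e^{u_\lambda(x)}-\omega+(1+|\omega|)\,O(\delta+\epsilon^2)$. Choose $\delta$ small in terms of $\vartheta$. By (19), $X+\Pi/\omega$ is then invertible, and its image under $\Phi$ is bounded uniformly in $x$ and $\omega$.

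The brackets in (16) therefore change only by $O(W^{-d})=o(\epsilon^2)$. Lemma 1 and (13) give $\|Y_\omega^{-1}\|\le C\epsilon^{-2}$ with overwhelming probability, uniformly in $x$ and $\omega$. They also give $\|Y^{-1}\|\le C\epsilon^{-2}$. Since $\|Y_{\rm free}\|\le\|B\|+2$, we may assume $\|Y\|\le C$ too.

Now test $Y_\omega$ on the vector $\xi=Y^{-1}e_x+(\beta_x-\omega)e_x$. Since $e_x^\dagger\xi=-\omega$,

$$Y_\omega\xi=(\beta_x-\omega)\,Ye_x,\qquad\|\xi\|\ge\|Y\|^{-1}-|\beta_x-\omega| .$$

Therefore $|\beta_x-\omega|\ge c\epsilon^2$.

By a union bound, this holds simultaneously for all $x$ and for all $\omega\in\epsilon^3(\mathbb Z+\frac12)$ that satisfy $|\omega|\le\epsilon^{-3}$ and (19). But $|\beta_x|\le C\epsilon^{-2}$, so some grid point in this range lies within $\epsilon^3$ of $\beta_x$. That point must violate (19), which proves the lemma. ∎

*Proof of the theorem.* The functions $1/(1-\lambda t)$ with rational $|\lambda|<\lambda_0$ span a dense subspace of $C[-1/\lambda_0,1/\lambda_0]$. Given $r\in\bar\Omega$, choose sites $x\to r$ without contacts, which is possible by (5). Choose also realizations of $H$ on which (18) and Lemma 3 hold for more and more rational $\lambda$, with $\vartheta\to0$ and $\lambda_1\to\lambda_*$. By (12), the measures $\nu_x^L$ then converge to a probability measure $\nu_r$ that satisfies (8) for $|\lambda|<\lambda_0$.

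This identity determines $\nu_r$ and shows that it is weakly continuous in $r$. Approximating $\varphi$ by the functions above and applying Lemma 3 gives the uniform convergence in (ii).

Let $t_*$ be the least nonnegative number such that all $\nu_r$ are supported in $(-\infty,t_*]$. By (18), $t_*\le1/\lambda_*$. For the reverse inequality consider

$$K(\lambda,r)=\int\frac{\nu_r(dt)}{1-\lambda t}.$$

In the strip $-\lambda_0<\mathrm{Re}\,\lambda<1/t_*$ this function is analytic with values in $C(\bar\Omega)$, and its real part is positive. So $u=\log K$ is analytic there, and $\mathrm{Re}\,(g_j+\cosh u)>0$. For small real $\lambda$,

$$u=(1-\Delta)^{-1}\Big[u-\sum_j\frac{\kappa_j\sinh u}{g_j+\cosh u}+\lambda we^u\Big],$$

where the inverse is taken with Dirichlet conditions. By analyticity this holds in the whole strip. By elliptic regularity, $u_\lambda=\log K$ is a smooth solution of (6) for every $0\le\lambda<1/t_*$. Hence $t_*=1/\lambda_*$, and (8) holds up to $\lambda_*$.

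To see that this solution is the smallest, let $u'$ be any solution at $\lambda'\in[0,\lambda_*)$. The inequality $u_{\theta\lambda'}<u_\theta^+$ holds at $\theta=0$, and it holds on $\partial\Omega$ for all $\theta<1$. Suppose that it first fails at some $\theta<1$. At the interior point of contact,

$$F_{\theta\lambda'}[u_\theta^+]=-\Delta(u_\theta^+-u_{\theta\lambda'})\le0,$$

which is impossible for an upper barrier. Letting $\theta\to1$ gives $u_{\lambda'}\le u'$. This proves (ii).

The upper bound in (i) is (18). If $t_*>0$, then for any $\delta>0$ some $\nu_r$ charges $(t_*-\delta,\infty)$. By (ii), some $t_c$ exceeds $t_*-\delta$ with probability tending to one. Finally, the mean of $\nu_r$ is $\partial_\lambda u_\lambda(r)|_{\lambda=0}=[(-\Delta+k)^{-1}w](r)$. It is positive in $\Omega$ when $w\ge0$ and $w\not\equiv0$, so in that case $t_*>0$. This proves (i).

For (iii), the relation $q_c=\sum_xw(x)|\psi_c(x)|^2$ gives

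$$\frac1{\mathcal N}\sum_ct_c\,\varphi(t_c)=L^{-d}\sum_{x\in\Lambda}w(x)\,\nu_x^L(\varphi).$$

At a contact site, the diagonal element $G_{xx}$ of $(A-i\Gamma)^{-1}$ obeys $\mathrm{Im}\,G_{xx}\ge\gamma_x|G_{xx}|^2$. So the total mass $\mathrm{Im}\,G_{xx}/\rho$ of $\nu_x^L$ is at most $1/(\rho\gamma_x)$. The contacts are a fraction $O(\epsilon^2)$ of all sites and can be dropped. By (ii), the remaining sum converges to (9). ∎

We turn to the consequences. First let $\Omega$ be the unit torus, with $w=1$ and $M\simeq\kappa\mathcal N$ equivalent contacts of constant density $\kappa$. The minimal solution is constant by translation invariance. With $K=e^u$ and $z=\kappa/\lambda$, Eq. (6) becomes

$$K(K^2+2gK+1)=z\,(K^2-1).$$

This is Eq. (16) of [7], whose scaled time equals $\kappa t$. The theorem adds that, in this model, no delay time escapes from the support. The largest $\kappa t_c$ tends to the minimum of $K(K^2+2gK+1)/(K^2-1)$ over $K>1$, which is $3+\sqrt8$ at $g=1$. In an extended sample, the unknown $K$ of [7] becomes the field $e^{u(r)}$.

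From now on let $w=1$, and let there be no interior contacts. Then (6) is the Gelfand problem [12],

$$-\Delta u=\lambda e^u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{20}$$

All scaled quantities depend on the shape alone. They do not depend on the energy, on the law of the entries, or on time-reversal symmetry.

Two bounds on the longest delay follow. Let $\lambda_{\rm D}$ be the lowest Dirichlet eigenvalue of $-\Delta$, so that $\tau_{\rm Th}=1/(D\lambda_{\rm D})$ is the lifetime of the slowest diffusion mode. Testing (20) against that mode and using $e^u\ge eu$ gives $\lambda_*\le\lambda_{\rm D}/e$. Hence, for every shape,

$$\lim\,q_{\max}/\tau_{\rm Th}=2\lambda_{\rm D}/\lambda_*\ge2e .$$

Also, among smooth Euclidean domains of a given volume, the ball has the smallest $\lambda_*$ [21]. By (7), it has the longest limiting delay.

For the unit disc, the minimal solution is

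$$e^{u}=\frac{(1+\alpha)^2}{(1+\alpha|r|^2)^2},\qquad\lambda=\frac{8\alpha}{(1+\alpha)^2},\qquad0\le\alpha<1 .$$

Thus $\lambda_*=2$ and $\int_\Omega e^{u_\lambda}=(4\pi/\lambda)(1-\sqrt{1-\lambda/2})$. Stieltjes inversion gives

$$\mu(dt)=2\sqrt2\;t^{-3/2}\sqrt{1-2t}\;dt\quad(0<t<\tfrac12),\qquad q_{\max}\simeq1/D. \tag{21}$$

For a slab of unit thickness, $\lambda=8\theta^2/\cosh^2\theta$, and the spatial mean of $e^u$ is $\sinh(2\theta)/2\theta$. The threshold is reached at $\theta\tanh\theta=1$. This gives $\lambda_*\approx3.5138$ and $q_{\max}\approx0.569/D$. Effectively one-dimensional geometries such as this one are also within reach of the approach of [10,11].

At the upper edge, let $\Omega$ be a smooth bounded Euclidean domain with $d\le9$. Then $u_\lambda$ converges, as $\lambda\uparrow\lambda_*$, to a smooth solution $u_*$. The operator $-\Delta-\lambda_*e^{u_*}$ has lowest Dirichlet eigenvalue zero, with a positive eigenfunction $\phi_*$ [22]. Since $\int e^{u_*}\phi_*\ne0$, the analytic implicit function theorem shows that the nearby solutions form an analytic curve

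$$u=u_*+h\phi_*+O(h^2),\qquad\lambda=\lambda_*-a_*h^2+O(h^3).$$

Projecting the second order on $\phi_*$ gives $a_*=\lambda_*\int e^{u_*}\phi_*^3\big/\big(2\int e^{u_*}\phi_*\big)>0$. So $e^{u_\lambda}$ is a convergent power series in $\sqrt{\lambda_*-\lambda}$. Inverting (8) near $t_*=1/\lambda_*$, we obtain

$$\frac{\nu_r(dt)}{dt}=\frac{\lambda_*^2}{\pi\sqrt{a_*}}\;e^{u_*(r)}\phi_*(r)\,\sqrt{t_*-t}+O\big((t_*-t)^{3/2}\big). \tag{22}$$

The density therefore vanishes as a square root. The mean intensity of the states in a window at the edge becomes proportional to $e^{u_*}\phi_*$, when the window is shrunk after the limit (3). For the disc this profile is $(1-|r|^2)/(1+|r|^2)^3$, which differs from the slowest diffusion mode.

At short scaled times, the shape enters only through the surface area:

$$\mu([t,\infty))\sim\frac{2\sqrt2}{\pi}\,|\partial\Omega|\;t^{-1/2},\qquad t\to0. \tag{23}$$

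This is the integrated form of a $t^{-3/2}$ law, the same power that [7] found for a weakly open cavity.

To prove (23), note that the $\nu_r$ now live on $[0,\infty)$. The continuation argument above therefore extends (8) and (20) to all $\lambda=-s<0$. By convexity, $u_{-s}$ minimizes

$$\int_\Omega\Big(\tfrac12|\nabla u|^2+se^u\Big)$$

among functions that vanish on $\partial\Omega$. The minimum $I(s)$ is concave, and $I'(s)=\int e^{u_{-s}}$.

The trial function $u=-2\log[1+\sqrt{s/2}\;\mathrm{dist}(r,\partial\Omega)]$ gives $I(s)\le2\sqrt{2s}\,(|\partial\Omega|+o(1))$ as $s\to\infty$. In particular $\int e^{u_{-s}}\to0$, so $\int\nu_r\,dr$ has no atom at zero.

For the lower bound, let $\mathbf n$ be a smooth field with $|\mathbf n|\le1$ that equals the outer normal on $\partial\Omega$. The integrand of the functional is at least $2\sqrt{2s}\,|\nabla e^{u/2}|$, and for $u=u_{-s}$,

$$\int|\nabla e^{u/2}|\ge\int\mathbf n\cdot\nabla e^{u/2}=|\partial\Omega|-\int e^{u/2}\,\mathrm{div}\,\mathbf n\to|\partial\Omega| .$$

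Hence $I(s)\sim2\sqrt{2s}\,|\partial\Omega|$. Concavity allows us to differentiate this relation:

$$\int\frac{\mu(dt)}{s+1/t}=I'(s)\sim|\partial\Omega|\sqrt{2/s}.$$

Karamata's Tauberian theorem for Stieltjes transforms [23], applied in the variable $1/t$, gives (23). The result agrees with (21).

In conclusion, for an open band matrix in the range (3), a single elliptic problem determines the proper delay times on the Thouless scale, the longest of them, and the mean intensities of their eigenstates. It covers any dimension, any smooth shape and any transparency of the interior contacts. The restriction $L\le W^{1+a}$ comes from the estimate (13). We expect the same law whenever the conductance is large and localization effects are negligible, but we have not proved this. Partly reflecting surfaces, control of only some of the channels, and the fluctuations of $q_{\max}$ are not treated here.

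---

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955); F. T. Smith, Phys. Rev. **118**, 349 (1960).

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[3] M. Durand, S. M. Popoff, R. Carminati, and A. Goetschy, Phys. Rev. Lett. **123**, 243901 (2019).

[4] N. Bender *et al.*, Nat. Phys. **18**, 309 (2022).

[5] V. V. Sokolov and V. Zelevinsky, Phys. Rev. C **56**, 311 (1997).

[6] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[7] H.-J. Sommers, D. V. Savin, and V. V. Sokolov, Phys. Rev. Lett. **87**, 094101 (2001).

[8] A. Grabsch, D. V. Savin, and C. Texier, J. Phys. A **51**, 404001 (2018).

[9] C. W. J. Beenakker and P. W. Brouwer, Physica E **9**, 463 (2001).

[10] A. Ossipov, Phys. Rev. Lett. **121**, 076601 (2018).

[11] A. Grabsch and C. Texier, J. Phys. A **53**, 425003 (2020).

[12] I. M. Gelfand, Amer. Math. Soc. Transl. (2) **29**, 295 (1963).

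[13] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); D. Gaspard and A. Goetschy, arXiv:2609.39586.

[14] *Physical Transport, Information and Resource Limits: An Operational Theory of Causality, Quantum Scattering and Photonic Realizability*, arXiv:2612.15710.

[15] T. Brailovskaya and R. van Handel, Geom. Funct. Anal. **34**, 1734 (2024); arXiv:2201.05142.

[16] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023).

[17] F. Lehner, Amer. J. Math. **121**, 453 (1999).

[18] J. W. Helton, R. Rashidi Far, and R. Speicher, Int. Math. Res. Not. **2007**, rnm086.

[19] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

[20] H. Brezis, T. Cazenave, Y. Martel, and A. Ramiandrisoa, Adv. Differential Equations **1**, 73 (1996).

[21] C. Bandle, *Isoperimetric Inequalities and Applications* (Pitman, Boston, 1980), Chap. IV.

[22] M. G. Crandall and P. H. Rabinowitz, Arch. Rational Mech. Anal. **58**, 207 (1975).

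[23] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987), Sec. 1.7.
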